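# Finite-blocklength resource testing of quantum channels with a square-root remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resource testing asks for one experiment that distinguishes $n$ uses of a known device from every free device. For devices that prepare states, Grinko and Lami proved a finite-$n$ lower bound on the type II error exponent. We strengthen their theorem and extend it to finite-dimensional quantum channels used in parallel. The free channels are assumed to obey a channel version of the Brandão–Plenio axioms, which includes the existence of a free channel of full Choi rank. For every $n$ and every type I error $\varepsilon$, the negative logarithm of the optimal type II error is at least the $n$-use relative entropy of resource minus $O\big(\sqrt{n\ln(e/\varepsilon)}\big)$. This order is optimal in general, and at fixed $\varepsilon$ we prove a converse with remainder $O(\sqrt n)$. The lower bound is achieved by an input within trace distance $\varepsilon$ of an i.i.d. state. When a full-rank replacer channel is free, we also reduce the overhead in the finite-block approximation theorem of Gao, Ji and Liu from $O(n^{2/3}\log n)$ to $O(\sqrt n)$ at fixed errors. Explicit sample-complexity bounds and moduli of continuity for regularised Rényi divergences follow.

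## I. Introduction

A source may or may not emit entangled states, and a quantum memory may or may not preserve entanglement. Certifying either device is a hypothesis test whose alternative is a whole family of resourceless, or *free*, devices. These may be correlated across uses. The second problem is harder, because the experimenter must also choose an input, and one input has to work against the entire family.

For sources, the asymptotic answer is the generalised quantum Stein's lemma (GQSL): the optimal type II error exponent is the regularised relative entropy of resource. It was formulated by Brandão and Plenio [1]. After a gap was found in their argument [2], it was proved by Hayashi and Yamasaki [3] and by Lami [4]. Grinko and Lami [5] then obtained the finite-$n$ estimate

$$
-\ln\beta_\varepsilon(\rho^{\otimes n}\|\mathcal F_n)\ \ge\ D(\rho^{\otimes n}\|\mathcal F_n)-C_1n\sqrt\varepsilon-C_2\sqrt{n\ln(1/\varepsilon)},\qquad 2^{-n/240}\le\varepsilon\le\varepsilon_0 . \tag{1}
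$$

At fixed $\varepsilon$, monotonicity in the error turns (1) into a remainder $O(\sqrt{n\log n})$.

For general quantum channels, even the asymptotic theory is recent. The strong converse for a pair of channels was established in [6–8]. Gao, Ji and Liu [9] proved a GQSL for parallel tests against compact convex families that are closed under tensor products and contain a full-rank replacer. Assuming also closure under permutations and marginals, they obtained a finite-block theorem. It compares testing with domination by a free channel, at diamond-norm accuracy $\delta$, with overhead

$$
K_\varepsilon\, n^{2/3}\log\frac{n+1}{\delta}. \tag{2}
$$

These results raise three questions.

(a) Does (1) hold for channels, for all $n$ and $\varepsilon$, and without the term linear in $n$?

(b) Is the exponent $2/3$ in (2) a real cost of quantum inputs?

(c) How many uses of a channel suffice to certify its resource with prescribed errors?

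For parallel tests, under the axioms of Section II, we answer (a) affirmatively, replace (2) by a square-root overhead, and give an explicit bound for (c).

We take from [5] the idea of approximating a product projector by a polynomial of degree about $\sqrt n$, whose few-body terms can be absorbed by free noise. Beigi and Tomamichel use related polynomials in their quantum blowing-up lemma [10]. From [6, 9] we take the idea of approximating a Stinespring isometry in operator norm.

The obstacle specific to channels is that a polynomial filter repairs an approximation on only one i.i.d. input, whereas the operator norm involves all entangled inputs. Our main new step glues these local repairs together, using the coherent-state resolution of the identity on the symmetric subspace. The reduction to that subspace is in the spirit of the postselection technique [11]. Here, however, filters with decaying tails keep the dimension of the subspace out of the approximation error, so no factor $\sqrt{\log n}$ appears.

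## II. Resource theories of channels

### A. General formalism

Logarithms are natural. Let $A,B$ have finite dimensions $a,b$, and let $J(\mathcal M)$ be the unnormalised Choi operator of a map $\mathcal M$. We consider sets $\mathcal F_n$ of channels $A^n\to B^n$ with the following properties.

1. Each $\mathcal F_n$ is closed and convex.
2. Some $\mathcal T\in\mathcal F_1$ has $J(\mathcal T)>0$.
3. For some fixed state $\omega>0$ on $A$, if $\mathcal M\in\mathcal F_{n+1}$ then $\operatorname{Tr}_{B_{n+1}}\mathcal M(\,\cdot\otimes\omega)\in\mathcal F_n$.
4. Tensor products of free channels are free.
5. Applying the same permutation to the inputs and the outputs preserves $\mathcal F_n$.

For $a=1$, channels are states and these are the Brandão–Plenio axioms. For general $a$, they hold for entanglement-breaking channels, for channels with positive partial transpose, and for replacer channels. They also hold for $\mathcal F_n=\{\mathcal M^{\otimes n}\}$ whenever $J(\mathcal M)>0$. The hypotheses behind (2) are the special case in which $\mathcal T=\tau\operatorname{Tr}[\,\cdot\,]$ is a replacer.

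Our estimates involve the quantities

$$
\mu=\lambda_{\min}(\omega)\,\lambda_{\min}(J(\mathcal T)),\qquad \Gamma=a\sqrt{b/\mu},\qquad \kappa=7\ln(6\Gamma),\qquad \ell(\varepsilon)=a^2+\ln\frac1\varepsilon .
$$

Note that $\Gamma\ge1$ and $\kappa>12$.

### B. Resource testing

Fix a channel $\mathcal N:A\to B$. A *probe* is a pure state $\Psi$ of $A^n$ and a finite-dimensional reference. We write $\mathcal M(\Psi)$ for the output state, reference included. The relative entropy of resource is

$$
D_n=\min_{\mathcal M\in\mathcal F_n}\sup_\Psi D\big(\mathcal N^{\otimes n}(\Psi)\,\big\|\,\mathcal M(\Psi)\big), \tag{3}
$$

where $D(\rho\|\sigma)=\operatorname{Tr}\rho(\ln\rho-\ln\sigma)$. The minimum exists by lower semicontinuity.

A parallel test consists of a probe and an effect $0\le T\le 1$. The optimal type II error is

$$
\beta_\varepsilon(n)=\inf_{\Psi,T}\Big\{\max_{\mathcal M\in\mathcal F_n}\operatorname{Tr}T\mathcal M(\Psi)\ :\ \operatorname{Tr}T\mathcal N^{\otimes n}(\Psi)\ge1-\varepsilon\Big\}.
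$$

The sample complexity is $N_{\varepsilon,\delta}=\min\{n:\beta_\varepsilon(n)\le\delta\}$.

### C. Error exponents

Exponentially small errors are described by Rényi divergences. We write $D_{\alpha,n}$ and $\widetilde D_{\alpha,n}$ for (3) with $D$ replaced by the Petz and sandwiched divergences, respectively:

$$
\frac1{\alpha-1}\ln\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha},\qquad \frac1{\alpha-1}\ln\operatorname{Tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha .
$$

For states, [5] shows that regularisation commutes with the limit $\alpha\to1^-$.

## III. Results

Throughout this section, $\mathcal F$ obeys Axioms 1–5 and $\mathcal N$ is an arbitrary channel.

**Theorem 1 (One-shot GQSL for channels).** *For all $n\ge1$ and $\varepsilon\in(0,1)$,*

$$
D_n-13\kappa\sqrt{n\,\ell(\varepsilon)}\ \le\ -\ln\beta_\varepsilon(n)\ \le\ D_n+53\kappa\sqrt{n\,\ell(1-\varepsilon)}+\ln\frac1{1-\varepsilon}. \tag{4}
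$$

*The lower bound is achieved by a test whose probe is within trace distance $\varepsilon$ of the $n$-th tensor power of a single-use probe. The single-use probe may depend on $n$ and $\varepsilon$.*

Setting $a=1$ gives (1) with $C_1=0$, at the price of a larger absolute factor in $C_2$. It also extends the estimate to every $n$ and $\varepsilon$.

The order of the remainder is optimal. For two states with positive relative entropy variance $v$, one has $-\ln\beta_\varepsilon(n)=D_n+\sqrt{nv}\,z_\varepsilon+O(\log n)$ [12]. Here $z_\varepsilon$ is the standard normal quantile, and $z_\varepsilon\sim-\sqrt{2\ln(1/\varepsilon)}$ as $\varepsilon\to0$.

The statement about the probe is compatible with the non-additivity of the channel relative entropy [13], because a small perturbation of the input can change an exponentially small probability by a large factor.

The next result answers (b).

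**Theorem 2 (Approximation by a dominated channel).** *Suppose in addition that $\mathcal T$ is a replacer. For all $n\ge 1$ and $\varepsilon,\delta\in(0,1)$, there are a channel $\mathcal L$ and a channel $\mathcal M\in\mathcal F_n$ such that*

$$
\|\mathcal L-\mathcal N^{\otimes n}\|_\diamond\le\delta,\qquad J(\mathcal L)\le\frac{\exp\big(12\kappa\sqrt{n\,\ell(\varepsilon\delta/4)}\big)}{\beta_\varepsilon(n)}\,J(\mathcal M).
$$

For states, sample complexity follows from (1) and the subadditivity of $D_n$. Subadditivity fails for channels, but we show that it fails only by $O(\sqrt n)$. This answers (c).

**Theorem 3 (Sample complexity).** *The limit $D^\infty=\lim_nD_n/n$ exists. For all $n\ge1$ and $\varepsilon\in(0,1)$,*

$$
-\ln\beta_\varepsilon(n)\ge nD^\infty-29\kappa\sqrt{n\,\ell(\varepsilon)}. \tag{5}
$$

*If $D^\infty>0$, then for all $\varepsilon,\delta\in(0,1)$,*

$$
N_{\varepsilon,\delta}\le\left\lceil\left(\sqrt{\frac{\ln(1/\delta)}{D^\infty}}+\frac{29\kappa\sqrt{\ell(\varepsilon)}}{D^\infty}\right)^{2}\right\rceil . \tag{6}
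$$

*For fixed $\varepsilon$, the ratio of the two sides of (6) tends to $1$ as $\delta\to0$.*

**Theorem 4 (Quantitative limit commutation).** *For $\frac12\le\alpha<1$, every limit point of $D_{\alpha,n}/n$ or of $\widetilde D_{\alpha,n}/n$ lies in*

$$
\Big[D^\infty-7\kappa\sqrt{\tfrac{1-\alpha}{\alpha}D^\infty},\ D^\infty\Big].
$$

*For $\alpha>1$, every limit point of $\widetilde D_{\alpha,n}/n$ lies in $[D^\infty,\ D^\infty+7\kappa^2(\alpha-1)]$.*

When there is a single alternative, we can also treat adaptive tests, which interleave the uses with arbitrary quantum operations. Denote their optimal type II error by $\beta^{\rm ad}_\varepsilon(n)$.

**Corollary 5 (Two channels).** *Let $\mathcal F_n=\{\mathcal M^{\otimes n}\}$ with $J(\mathcal M)>0$. For fixed $\varepsilon\in(0,1)$, both $-\ln\beta_\varepsilon(n)$ and $-\ln\beta^{\rm ad}_\varepsilon(n)$ equal $nD^\infty+O(\sqrt n)$.*

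## IV. Discussion

Under Axioms 1–5, the relative entropy of resource determines the performance of parallel channel testing to the same order of accuracy as in the discrimination of two i.i.d. states. Neither correlated alternatives nor entangled inputs enlarge that order.

The results have three limitations. First, the asymptotic theorems in [3, 9] need neither permutations nor marginals, and those in [6–8] need no rank assumption. Our finite-$n$ proof uses all three hypotheses. Second, we treat adaptive tests only for a single alternative. Third, the converse in (4) is centred at $D_n$, and we give no rate of convergence of $D_n/n$ from above for general families. The exact coefficient of $\sqrt n$ is also not determined here.

---

# Supplementary Information

## S.I. The setup

### A. Divergences

For states $\rho,\sigma$ and $x\in\mathbb R$, put

$$
h_{\rho,\sigma}(x)=\operatorname{Tr}(\rho-e^x\sigma)_+=\max_{0\le T\le1}\operatorname{Tr}T(\rho-e^x\sigma).
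$$

This function is non-increasing and takes values in $[0,1]$. Frenkel's formula, in the form given by Hirche and Tomamichel [14], states that $D(\rho\|\sigma)=\int_0^\infty\big(h_{\rho,\sigma}(x)+e^{-x}h_{\sigma,\rho}(x)\big)dx$. Hence

$$
\int_0^\infty h_{\rho,\sigma}(x)\,dx\ \le\ D(\rho\|\sigma)\ \le\ 1+\int_0^\infty h_{\rho,\sigma}(x)\,dx. \tag{S1}
$$

### B. Dilations and their cost

Fix a Stinespring isometry $V:A\to BE$ of $\mathcal N$, and write $\mathsf V=V^{\otimes n}$. Let $R\simeq A$, and set

$$
\mathcal H=AR,\qquad \mathcal K=BER,\qquad d=\dim\mathcal H=a^2,\qquad \Theta_L=\kappa\sqrt{nL}.
$$

We omit identities on reference systems. The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_2$.

Let $|\Phi\rangle=(\sum_i|ii\rangle)^{\otimes n}\in\mathcal H^{\otimes n}$. We identify an operator $X:A^n\to B^nE^n$ with the vector $|X\rangle=X|\Phi\rangle\in\mathcal K^{\otimes n}$. Its *cost* is

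$$
\gamma(X)=\min\big\{c\ge0:\ \operatorname{Tr}_{E^n}|X\rangle\langle X|\le c^2J(\mathcal M)\text{ for some }\mathcal M\in\mathcal F_n\big\}.
$$

By Lemma S5, $\gamma$ is a norm and is invariant under permutations of the sites. We call $X$ *covariant* if it intertwines these permutations.

### C. Symmetric subspace

Put $\mathsf S=\mathrm{Sym}^n\mathcal H$, $\mathsf S'=\mathrm{Sym}^n\mathcal K$ and $\nu_t=\dim\mathrm{Sym}^t\mathcal H=\binom{t+d-1}{d-1}$. We abbreviate $\psi^{\otimes n}$ to $\psi^n$. With $d\psi$ the uniform probability measure on the unit sphere of $\mathcal H$, Schur's lemma gives [15]

$$
\nu_n\int|\psi^n\rangle\langle\psi^n|\,d\psi=1_{\mathsf S}. \tag{S2}
$$

A *monomial of weight $k$* is a tensor product of $n$ single-site contractions, at most $k$ of which differ from the identity. For $Y:\mathsf S\to\mathsf S'$, define

$$
\tilde\gamma(Y)=\inf\sum_j\Gamma^{k_j+k_j'}\gamma(X_j).
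$$

The infimum runs over finite sums $\sum_jP_jX_jP_j'$ whose restriction to $\mathsf S$ is $Y$. Here $X_j:A^n\to B^nE^n$, and $P_j,P'_j$ are monomials on $\mathcal K^{\otimes n},\mathcal H^{\otimes n}$ of weights $k_j,k_j'$. Every operator $\mathcal H^{\otimes n}\to\mathcal K^{\otimes n}$ is such a sum. Thus $\tilde\gamma$ is a finite seminorm, and in particular it is continuous. A covariant $X$ maps $\mathsf S$ into $\mathsf S'$, and $\tilde\gamma(X|_{\mathsf S})\le\gamma(X)$.

The proofs are organised around the *local rate* at a unit vector $\psi\in\mathcal H$, and its supremum:

$$
\Lambda_n(\psi)=\min\big\{2\ln\tilde\gamma(Y):\ \|Y\|\le2,\ \langle(V\psi)^n|Y|\psi^n\rangle=1\big\},\qquad \Lambda_n=\sup_\psi\Lambda_n(\psi). \tag{S3}
$$

Taking $Y=\mathsf V|_{\mathsf S}$ and using Lemma S5, we get

$$
\Lambda_n\le2n\ln\Gamma\le\kappa n. \tag{S4}
$$

### D. Filters and probes

For each integer $L\ge d$, Lemma S7 provides a real polynomial $q$ with

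$$
\deg q\le7\sqrt{nL},\qquad q(0)=1,\qquad \nu_t\,|q(t)|\le\frac{e^{-L}}{10\,t^2}\quad(t=1,\dots,n). \tag{S5}
$$

For a unit vector $\chi$ in $\mathcal H$ or $\mathcal K$, let $N_\chi=\sum_{i=1}^n(1-|\chi\rangle\langle\chi|_i)$. The *filter* at $\chi$ with parameter $L$ is

$$
Q_\chi=q(N_\chi)=|\chi^n\rangle\langle\chi^n|+\Delta_\chi .
$$

It preserves the symmetric subspace, and it satisfies $\|Q_\chi\|=1$ and $\|\Delta_\chi\|\le e^{-L}/10$.

Given $\psi\in\mathcal H$, choose an orthonormal basis $|1\rangle=\psi,|2\rangle,\dots,|d\rangle$. Let $|\mathbf m\rangle$ be the associated orthonormal Dicke basis of $\mathsf S$, indexed by occupation numbers $\mathbf m=(m_1,\dots,m_d)$. The vector $|\mathbf m\rangle$ is an eigenvector of $N_\psi$ with eigenvalue $t(\mathbf m)=n-m_1$. At most $\nu_t$ indices have $t(\mathbf m)\le t$.

Write $q_{\mathbf m}=q(t(\mathbf m))$ and define the probe

$$
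\Psi_{\psi,L}=Z^{-1/2}\sum_{\mathbf m}q_{\mathbf m}|\mathbf m\rangle\otimes|\mathbf m\rangle,\qquad Z=\sum_{\mathbf m}q_{\mathbf m}^2 . \tag{S6}
$$

The channel acts on the systems $A^n$ of the first factor, and everything else is the reference. By (S5), $1\le Z\le1+e^{-2L}/81$. The trace distance from $\Psi_{\psi,L}$ to $(\psi\otimes\psi)^{\otimes n}$ is therefore $\sqrt{1-1/Z}\le e^{-L}/9$.

## S.II. Main results: technical statements and proofs

We first glue the local operators in (S3) into an approximation of $\mathsf V$ that is valid on all inputs. We then compare both $-\ln\beta_\varepsilon(n)$ and $D_n$ with $\Lambda_n$. The lemmas used along the way are proved in Section S.III, which does not depend on this section.

### A. From local to uniform approximation

**Theorem S1 (Gluing).** *For every integer $L\ge d$ there is $X_L:A^n\to B^nE^n$ with*

$$
\|X_L-\mathsf V\|\le\tfrac12e^{-L},\qquad \gamma(X_L)^2\le\exp\big(\Lambda_n+\tfrac{13}3\Theta_L\big).
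$$

*In particular, $\Lambda_n$ is finite.*

*Proof.* For each $\psi$, choose $Y_\psi$ feasible in (S3) with $\tilde\gamma(Y_\psi)\le e^{\Lambda_n/2}$. The admissible pairs $(\psi,Y_\psi)$ form a compact set, so the choice can be made Borel measurable. Define

$$
Y=\nu_n\int Q_{V\psi}\,Y_\psi\,Q_\psi\,d\psi .
$$

Split each filter into its projector and its remainder $\Delta$. By (S2) and (S3), the term containing both projectors is

$$
\nu_n\int|(V\psi)^n\rangle\langle\psi^n|\,d\psi=\mathsf V|_{\mathsf S}.
$$

For Hermitian families $F_\psi,G_\psi$, the Cauchy–Schwarz inequality gives

$$
\Big\|\nu_n\int F_\psi Y_\psi G_\psi\,d\psi\Big\|\le\sup_\psi\|Y_\psi\|\ \Big\|\nu_n\int F_\psi^2\,d\psi\Big\|^{1/2}\Big\|\nu_n\int G_\psi^2\,d\psi\Big\|^{1/2}.
$$

Apply this to the other three terms, using Lemma S8(iii) with $\eta=e^{-L}/9$. We obtain

$$
\|Y-\mathsf V|_{\mathsf S}\|\le2(2\eta+\eta^2)\le\tfrac12e^{-L}.
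$$

By Lemma S8(i), $\tilde\gamma(Y)\le\nu_ne^{2\Theta_L+\Lambda_n/2}$. Moreover,

$$
\nu_n\le\binom{n+L}{n}=\sum_k\binom nk\binom Lk\le\sum_k\frac{(nL)^k}{k!^2}\le e^{2\sqrt{nL}}\le e^{\Theta_L/6}.
$$

Lemma S6 now converts $Y$ into the required $X_L$. Since $X_L\neq0$, we have $\Lambda_n>-\infty$. ∎

### B. Hypothesis testing results

Put $y_L=\Lambda_n+5\Theta_L$. Let $\mathcal M_L$ be a free channel attaining $\gamma(X_L)$, and let

$$
\mathcal M_*=\sum_{L\ge d}\frac{d}{L(L+1)}\mathcal M_L\in\mathcal F_n .
$$

Since $4L(L+1)\le e^{8\sqrt L}\le e^{2\Theta_L/3}$, this single channel satisfies

$$
\operatorname{Tr}_{E^n}|X_L\rangle\langle X_L|\le\tfrac14e^{y_L}J(\mathcal M_*)\qquad\text{for all }L\ge d. \tag{S7}
$$

**Proposition S2 (Upper bounds).** *For all $n$ and $\varepsilon\in(0,1)$,*

$$
D_n\le\Lambda_n+6\Theta_d,\qquad -\ln\beta_\varepsilon(n)\le\Lambda_n+5\kappa\sqrt{n\,\ell(1-\varepsilon)}+\ln\frac1{1-\varepsilon}.
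$$

*Proof.* Fix a probe $\Psi$, and put $\rho=\mathcal N^{\otimes n}(\Psi)$ and $\sigma=\mathcal M_*(\Psi)$. For every effect $T$,

$$
\operatorname{Tr}T\rho=\|T^{1/2}\mathsf V\Psi\|^2\le2\|\mathsf V-X_L\|^2+2\|T^{1/2}X_L\Psi\|^2\le\tfrac12e^{-2L}+\tfrac12e^{y_L}\operatorname{Tr}T\sigma. \tag{S8}
$$

The choice $T=1$ shows that $y_L\ge0$. Inequality (S8) also gives $h_{\rho,\sigma}(x)\le\frac12e^{-2L}$ for $x\ge y_L$. Since $y_{L+1}-y_L\le\frac52\kappa\sqrt n$, (S1) yields

$$
D(\rho\|\sigma)\le1+y_d+\tfrac54\kappa\sqrt n\sum_{L\ge1}e^{-2L}\le\Lambda_n+6\Theta_d .
$$

This holds for every probe, which proves the first claim.

For the second, take $L=\lfloor\ell(1-\varepsilon)\rfloor$, so that $e^{-2L}\le1-\varepsilon$. If $\operatorname{Tr}T\rho\ge1-\varepsilon$, then (S8) forces $\operatorname{Tr}T\sigma\ge(1-\varepsilon)e^{-y_L}$. ∎

**Proposition S3 (Achievability).** *Let $L=\lfloor\ell(\varepsilon)\rfloor$. For some $\psi$, there is a test with probe $\Psi_{\psi,L}$, type I error at most $\varepsilon$, and worst-case type II error at most $\exp(-\Lambda_n+7\Theta_L)$.*

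*Proof.* If $L>n$, the effect $T=1$ suffices by (S4). Assume $L\le n$, and note that $e^{-L}\le\varepsilon$.

Fix $\psi$. Let $\beta(\psi)$ be the optimal worst-case type II error with the probe $\Psi=\Psi_{\psi,L}$. It is positive by Proposition S2. Put $\rho=\mathcal N^{\otimes n}(\Psi)$.

The feasible effects and $\mathcal F_n$ are compact and convex, and the error is bilinear. By the minimax theorem there is $\mathcal M\in\mathcal F_n$ whose output $\sigma=\mathcal M(\Psi)$ satisfies

$$
\operatorname{Tr}T\rho\ge1-\varepsilon\quad\Longrightarrow\quad\operatorname{Tr}T\sigma\ge\beta(\psi).
$$

Set $e^x=\varepsilon/\beta(\psi)$. Whether or not an effect $T$ satisfies the premise, we have $\operatorname{Tr}T(\rho-e^x\sigma)\le1-\varepsilon$. Hence $h_{\rho,\sigma}(x)\le1-\varepsilon$.

Apply Lemma S9 with $\xi=\varepsilon$ and $k=1$. It gives an operator $Y$ with

$$
\|Y\|\le2.1,\qquad 2\ln\tilde\gamma(Y)\le x+2\Theta_L,\qquad |\langle(V\psi)^n|Y|\psi^n\rangle|\ge0.49\,\varepsilon .
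$$

Next apply Lemma S8(ii) at the pair $(V\psi,\psi)$. The resulting operator lies within $2.1/(5\cdot0.49)<1$ of $|(V\psi)^n\rangle\langle\psi^n|$, so it is feasible in (S3). Therefore

$$
\Lambda_n(\psi)\le-\ln\beta(\psi)+6\Theta_L+\ln\frac5\varepsilon\le-\ln\beta(\psi)+\tfrac{25}4\Theta_L .
$$

The last step uses $\ln(5/\varepsilon)\le3L\le3\sqrt{nL}$. It remains to choose $\psi$ with $\Lambda_n(\psi)\ge\Lambda_n-\Theta_L/2$. ∎

Propositions S2 and S3 already give the lower bound in (4). The converse needs one more comparison.

**Proposition S4 (Local rate and relative entropy).** *For all $n$, $\ \Lambda_n\le D_n+48\,\Theta_d$.*

*Proof.* By (S4) we may assume $d\le n$. Let $\mathcal M$ attain $D_n$, and fix $\psi$. Let $\rho,\sigma$ be the outputs of $\mathcal N^{\otimes n},\mathcal M$ on the probe $\Psi_{\psi,d}$. Write $h=h_{\rho,\sigma}$ and $x_k=D_n+24(2-k)\Theta_d$.

*Step 1: a threshold.* Some integer $k\ge1$ satisfies $h(x_k)\le1-\frac1{2k^2}$. Otherwise, monotonicity would give

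$$
\int_{-\infty}^{x_1}(1-h)\,dx\le24\Theta_d\sum_{k\ge1}\frac1{2k^2}<24\Theta_d .
$$

Then $\int_0^{x_1}h\,dx>x_1-24\Theta_d=D_n$, contradicting (S1).

*Step 2: a large Dicke matrix element.* For this $k$, Lemma S9 gives $Y$ with $\|Y\|\le2.1$, with $2\ln\tilde\gamma(Y)\le x_k+2\Theta_d$, and with

$$
\sum_{t(\mathbf m)<k}|\langle\mathbf m|\mathsf V^\dagger Y|\mathbf m\rangle|\ge\frac1{8k^2}.
$$

The sum has at most $\nu_{k-1}\le2^{k+d-2}$ terms, and $2k^22^k\le e^{2k}$. Hence some $\mathbf m$ with $t=t(\mathbf m)<k$ satisfies

$$
|\langle\mathbf m|\mathsf V^\dagger Y|\mathbf m\rangle|\ge e^{-2k-d}.
$$

*Step 3: nearby product vectors.* For phases $\theta=(\theta_2,\dots,\theta_d)$, define the unit vector

$$
\psi_\theta=(n+t)^{-1/2}\Big(\sqrt n\,|1\rangle+\sum_{j\ge2}\sqrt{m_j}\,e^{i\theta_j}|j\rangle\Big).
$$

The uniform average of $e^{-i\sum_{j\ge2}m_j\theta_j}\psi_\theta^n$ over $\theta$ is $\sqrt p\,|\mathbf m\rangle$, where, with $0^0=1$,

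$$
p=\frac{n!}{(n-t)!\,n^t}\Big(1+\frac tn\Big)^{-n}\prod_{j\ge2}\frac{m_j^{m_j}}{m_j!}\ \ge\ \frac{t!}{t^t}\,e^{-t}\ \ge\ e^{-2t}.
$$

Substituting this average on both sides of the matrix element in Step 2, we find $\theta,\theta'$ such that

$$
|\langle(V\psi_\theta)^n|Y|\psi_{\theta'}^n\rangle|\ge e^{-4k-d}.
$$

*Step 4: returning to $\psi$.* Put $L=5k+d$. Lemma S8(ii), applied at $(V\psi_\theta,\psi_{\theta'})$, gives an operator $Y_1$ within $\frac12e^{-k}$ of $|(V\psi_\theta)^n\rangle\langle\psi_{\theta'}^n|$. The matrix element of this rank-one operator between $(V\psi)^n$ and $\psi^n$ is $(1+t/n)^{-n}\ge e^{-k}$. Thus

$$
|\langle(V\psi)^n|Y_1|\psi^n\rangle|\ge\tfrac12e^{-k},\qquad \|Y_1\|\le\tfrac32 .
$$

Apply Lemma S8(ii) again, to $Y_1$ at $(V\psi,\psi)$ and with the same $L$. The error is at most $\frac35e^{k-L}<1$, so the result is feasible in (S3). Adding the costs gives

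$$
\Lambda_n(\psi)\le x_k+2\Theta_d+8\Theta_L+2L+\ln4 .
$$

Since $L\le6kd$ and $d\le n$, we have $8\Theta_L\le20k\Theta_d$ and $2L+\ln4\le14kd\le2k\Theta_d$. Hence $\Lambda_n(\psi)\le x_k+24k\Theta_d=D_n+48\Theta_d$. ∎

*Proof of Theorem 1.* Note that $\Theta_d\le\kappa\sqrt{n\,\ell(u)}$ for every $u\in(0,1)$. The lower bound follows from Proposition S3 and the first claim of Proposition S2. The statement about the probe follows from the estimate after (S6). The upper bound follows from the second claim of Proposition S2 and Proposition S4. ∎

*Proof of Theorem 2.* Let $L=\lfloor\ell(\delta/4)\rfloor$, so that $4e^{-L}\le\delta$. The operator $X=X_L/(1+\frac12e^{-L})$ is a contraction, and $\|X-\mathsf V\|\le e^{-L}$. Hence $G=1-X^\dagger X$ satisfies $0\le G\le2e^{-L}\le\frac12$.

As in [9], we restore trace preservation with the free replacer $\mathcal T=\tau\operatorname{Tr}[\,\cdot\,]$:

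$$
\mathcal L(\rho)=\operatorname{Tr}_{E^n}X\rho X^\dagger+\operatorname{Tr}[G\rho]\,\tau^{\otimes n}.
$$

This is a channel, and $\|\mathcal L-\mathcal N^{\otimes n}\|_\diamond\le2\|X-\mathsf V\|+\|G\|\le\delta$. By (S7),

$$
J(\mathcal L)\le\tfrac14e^{y_L}J(\mathcal M_*)+\tfrac12J(\mathcal T^{\otimes n}).
$$

Since $y_L\ge0$, the right-hand side is at most $e^{y_L}J(\mathcal M)$ for the free channel $\mathcal M=\frac12(\mathcal M_*+\mathcal T^{\otimes n})$. Finally, Proposition S3 gives

$$
y_L\le-\ln\beta_\varepsilon(n)+7\kappa\sqrt{n\,\ell(\varepsilon)}+5\kappa\sqrt{n\,\ell(\delta/4)}.
$$

Both values of $\ell$ are at most $\ell(\varepsilon\delta/4)$. ∎

### C. Sample complexity and error exponents

*Proof of Theorem 3.* Take the operators of Theorem S1 at blocklengths $n$ and $m$, both with $L=2d$. Their tensor product is within $(1+\frac12e^{-2})^2-1<\frac13$ of $V^{\otimes(n+m)}$. Averaging it over permutations increases neither this error nor the cost.

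For any $\psi$, the averaged operator has norm at most $\frac43$, and its matrix element in (S3) has modulus at least $\frac23$. Dividing by that matrix element makes it feasible. Therefore

$$
\Lambda_{n+m}\le\Lambda_n+\Lambda_m+\tfrac{13}{3}\kappa a\sqrt2\,(\sqrt n+\sqrt m)+2\ln\tfrac32\le\Lambda_n+\Lambda_m+9\kappa a\sqrt{n+m}. \tag{S9}
$$

The de Bruijn–Erdős theorem [16] states the following. If $f_{n+m}\le f_n+f_m+\varphi(n+m)$, where $\varphi$ is positive and increasing and $\int_1^\infty\varphi(t)t^{-2}dt<\infty$, then $f_n/n$ converges in $[-\infty,\infty)$. Thus $\Lambda_n/n$ converges. By Propositions S2 and S4, $D_n/n$ has the same limit $D^\infty\ge0$.

Iterating (S9) along $n,2n,4n,\dots$ yields

$$
D^\infty\le\frac{\Lambda_n}n+\frac{9\kappa a}{\sqrt n}\sum_{j\ge1}2^{-j/2}\le\frac{\Lambda_n+22\Theta_d}{n}.
$$

Together with Proposition S3, this proves (5). Solving the resulting quadratic inequality in $\sqrt n$ gives (6).

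Finally, by (4), $-\ln\beta_\varepsilon(n)$ is finite for each $n$ and equals $nD^\infty+o(n)$. Hence $N_{\varepsilon,\delta}\to\infty$ as $\delta\to0$, and $\ln(1/\delta)\le(1+o(1))N_{\varepsilon,\delta}D^\infty$. ∎

*Proof of Theorem 4.* The endpoint $D^\infty$ of each interval follows from monotonicity in $\alpha$.

Let $\frac12\le\alpha<1$. If $D^\infty=0$, the claim follows from non-negativity. Otherwise put $s=\frac{1-\alpha}\alpha D^\infty$. Proposition S3 gives tests with type I error at most $e^{-sn}$ and type II error at most $e^{-rn+o(n)}$, where $r=D^\infty-7\kappa\sqrt s$. As in [5], data processing under these tests gives

$$
e^{-(1-\alpha)D_{\alpha,n}}\le e^{-(1-\alpha)rn+o(n)}+e^{-\alpha sn},
$$

and the same holds for $\widetilde D_{\alpha,n}$. Since $\alpha s\ge(1-\alpha)r$, every limit point is at least $r$.

Now let $\alpha>1$. We use the Schatten-norm argument of [6, Lemma 3.8], with a telescoping series in place of two terms. Write

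$$
\mathsf V=X_d+\sum_{L>d}(X_L-X_{L-1}),
$$

and apply both sides to an arbitrary probe $\Psi$. Regard the resulting vectors as matrices with columns indexed by $E^n$. This gives $v=\sum_{L\ge d}z_L$, where $vv^\dagger=\mathcal N^{\otimes n}(\Psi)$. With $\sigma=\mathcal M_*(\Psi)$, Theorem S1 and (S7) imply

$$
\|z_L\|_2\le2e^{d-L},\qquad z_Lz_L^\dagger\le e^{y_L}\sigma .
$$

The sandwiched divergence is at most the max-relative entropy. Applying this to the normalised operator $z_Lz_L^\dagger/\|z_L\|_2^2$, for $z_L\ne0$, gives

$$
\big\|\sigma^{\frac{1-\alpha}{2\alpha}}z_L\big\|_{2\alpha}^{2\alpha}\le e^{(\alpha-1)y_L}\|z_L\|_2^2\le4e^{2d-L}\exp\big((\alpha-1)\Lambda_n+7\kappa^2(\alpha-1)^2n\big).
$$

Here we used $5(\alpha-1)\kappa\sqrt{nL}\le L+\frac{25}4(\alpha-1)^2\kappa^2n$. Sum over $L$ with the triangle inequality for the Schatten $2\alpha$-norm. The result is

$$
\widetilde D_{\alpha,n}\le\Lambda_n+7\kappa^2(\alpha-1)n+C_{\alpha,d},
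$$

with $C_{\alpha,d}$ independent of $n$. Divide by $n$ to conclude. ∎

*Proof of Corollary 5.* Parallel tests are adaptive tests, so (5) gives both lower bounds.

Let $\widetilde D^\infty_\alpha=\lim_n\widetilde D_{\alpha,n}/n$, which exists here by superadditivity. For $\alpha>1$ and states with an arbitrary reference, the chain rule [17, Corollary 5.2] states that

$$
\widetilde D_\alpha(\mathcal N(\rho)\|\mathcal M(\sigma))\le\widetilde D_\alpha(\rho\|\sigma)+\widetilde D_\alpha^\infty .
$$

The two final states of an adaptive test therefore have divergence at most $n\widetilde D^\infty_\alpha$. Data processing under the final measurement gives

$$
-\ln\beta_\varepsilon^{\rm ad}(n)\le n\widetilde D_\alpha^\infty+\frac\alpha{\alpha-1}\ln\frac1{1-\varepsilon}.
$$

Apply Theorem 4 with $\alpha=1+n^{-1/2}$. ∎

## S.III. Technical lemmas

**Lemma S5 (Properties of the cost).** *The cost $\gamma$ is a permutation-invariant norm. It is submultiplicative under tensor products, and $\gamma(\mathsf V)\le\Gamma^n$. If $|X'\rangle=O|X\rangle$ for an operator $O$ acting on one factor $\mathcal K$, then*

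$$
\gamma(X')\le\frac{\Gamma}{\sqrt a}\,\|O\|\,\gamma(X). \tag{S10}
$$

*Proof.* The cost is finite because $J(\mathcal T^{\otimes n})>0$. Homogeneity and definiteness are clear. The triangle inequality follows from convexity of $\mathcal F_n$ and the bound

$$
|x+x'\rangle\langle x+x'|\le(c+c')\big(c^{-1}|x\rangle\langle x|+c'^{-1}|x'\rangle\langle x'|\big)\qquad(c,c'>0).
$$

Axioms 4 and 5 give submultiplicativity and invariance. Also $J(\mathcal N)\le a\cdot1\le\Gamma^2J(\mathcal T)$, so $\gamma(V)\le\Gamma$.

For (S10), let $O$ act on site $i$, let $\mathcal M$ attain $c=\gamma(X)$, and put $G=\operatorname{Tr}_{E^n}|X'\rangle\langle X'|$. Averaging $G$ over the $(ab)^2$ Weyl operators on $B_iR_i$, one of which is the identity, shows that

$$
G\le ab\;1_{B_iR_i}\otimes\operatorname{Tr}_{B_iR_i}G .
$$

All the systems on which $O$ acts are traced out in $\operatorname{Tr}_{B_iR_i}G$. Hence

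$$
\operatorname{Tr}_{B_iR_i}G\le\|O\|^2c^2\operatorname{Tr}_{B_iR_i}J(\mathcal M).
$$

Let $\mathcal M'$ be obtained from $\mathcal M$ by inserting $\omega$ at site $i$ and discarding $B_i$. For $n=1$, it is the scalar $1$. Then

$$
J(\mathcal M')=\operatorname{Tr}_{B_iR_i}[\omega^{\mathsf T}_{R_i}J(\mathcal M)]\ge\lambda_{\min}(\omega)\operatorname{Tr}_{B_iR_i}J(\mathcal M).
$$

Combining these bounds gives $G\le(ab/\mu)\|O\|^2c^2J(\mathcal T_i\otimes\mathcal M')$. The last channel is free by Axioms 2–5, and $ab/\mu=\Gamma^2/a$. ∎

Filters act on the reference system, which a channel cannot access. The next lemma removes that action without loss.

**Lemma S6 (Removing the reference).** *If $Y:\mathsf S\to\mathsf S'$ satisfies $\|Y-\mathsf V|_{\mathsf S}\|\le\delta$, then there is $X:A^n\to B^nE^n$ with $\|X-\mathsf V\|\le\delta$ and $\gamma(X)\le\tilde\gamma(Y)$.*

*Proof.* Take a sum $\sum_jP_jX_jP_j'$ representing $Y$, and average it over the unitaries $U$ of $R$:

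$$
\bar Y=\int U^{\otimes n}\Big(\sum_jP_jX_jP'_j\Big)U^{\dagger\otimes n}\,dU .
$$

The operators $U^{\otimes n}$ preserve $\mathsf S$ and $\mathsf S'$ and commute with $\mathsf V$. Thus $\bar Y$ maps $\mathsf S$ into $\mathsf S'$, and $\|(\bar Y-\mathsf V)|_{\mathsf S}\|\le\delta$. Define $X$ by $|X\rangle=\bar Y|\Phi\rangle$. Since $|\Phi\rangle\in\mathsf S$, we have $|X\rangle\in\mathsf S'$, which means that $X$ is covariant.

*Cost.* Conjugation by $U^{\otimes n}$ fixes each $X_j$ and maps monomials to monomials of the same weight. A contraction on $AR$ acts on $\sum_i|ii\rangle$ in the same way as some operator $w$ on $R$ alone, and $\|w\|\le\|w\|_2\le\sqrt a$. Such a $w$ commutes with $X_j$.

Consequently, for monomials $P,P'$ of weights $k,k'$, the vector $PX_jP'|\Phi\rangle$ is obtained from $|X_j\rangle$ by applying at most $k'$ single-site operators of norm at most $\sqrt a$, followed by at most $k$ single-site contractions. By (S10) and the triangle inequality,

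$$
\gamma(X)\le\sum_j\Gamma^{k_j+k_j'}\gamma(X_j).
$$

*Error.* Let $\Pi$ be the spectral projector for the largest eigenvalue of $(X-\mathsf V)^\dagger(X-\mathsf V)$. It is permutation invariant, so $\Pi_{A^n}|\Phi\rangle=\Pi^{\mathsf T}_{R^n}|\Phi\rangle$ lies in $\mathsf S$. By Schur–Weyl duality, $\Pi^{\mathsf T}_{R^n}$ is a linear combination of operators $U^{\otimes n}$, so it commutes with $\bar Y$. It follows that $\bar Y\Pi|\Phi\rangle=X\Pi|\Phi\rangle$. Therefore

$$
\|X-\mathsf V\|\,\|\Pi\|_2=\|(X-\mathsf V)\Pi\|_2=\|(\bar Y-\mathsf V)\Pi|\Phi\rangle\|\le\delta\|\Pi\|_2 .
$$

The ball $\|X-\mathsf V\|\le\delta$ is compact, so we may pass to the infimum over representations of $Y$. ∎

The following construction uses a standard device from the approximation of the OR function [18], also used in [5]: place roots at the first few integers and damp the remaining values with Chebyshev polynomials. We need the additional decay by the factor $1/(t^2\nu_t)$.

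**Lemma S7 (Polynomial with decaying tails).** *For all integers $n\ge1$ and $L\ge d$, a polynomial satisfying (S5) exists.*

*Proof.* If $L>n$, take $q(t)=\prod_{j=1}^n(1-t/j)$. Otherwise put $m=\lceil e\sqrt{n/L}\rceil$, let $T_m$ be the Chebyshev polynomial of degree $m$, and define

$$
u(t)=\frac{n}{2m^2t}\big(1-T_m(1-2t/n)\big),\qquad q(t)=u(t)^{2L}\prod_{j=1}^{L-1}\Big(1-\frac tj\Big).
$$

Since $T_m(1)=1$ and $T_m'(1)=m^2$, the function $u$ is a polynomial of degree $m-1$ with $u(0)=1$. Hence $q(0)=1$ and $\deg q\le2e\sqrt{nL}+L\le7\sqrt{nL}$.

On $(0,n]$ we have $0\le u(t)\le n/(m^2t)\le L/(e^2t)$. The polynomial $q$ vanishes at $1,\dots,L-1$. For $t\ge L$, use $\nu_t\le\prod_{j=1}^{L-1}(1+t/j)$ and $L!\ge\sqrt{2\pi L}\,(L/e)^L$ to obtain

$$
\nu_t\prod_{j=1}^{L-1}\Big|1-\frac tj\Big|\le\prod_{j=1}^{L-1}\frac{t^2-j^2}{j^2}\le\frac{L^2}{t^2}\frac{t^{2L}}{L!^2}\le\frac{L}{2\pi t^2}\Big(\frac{et}L\Big)^{2L}.
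$$

Thus $\nu_t|q(t)|\le Le^{-2L}/(2\pi t^2)\le e^{-L}/(10t^2)$. ∎

**Lemma S8 (Filters).** *Fix $L\ge d$, unit vectors $\phi\in\mathcal K$ and $\psi\in\mathcal H$, and an operator $Y:\mathsf S\to\mathsf S'$.*

*(i) Both $\tilde\gamma(Q_\phi Y)$ and $\tilde\gamma(YQ_\psi)$ are at most $e^{\Theta_L}\tilde\gamma(Y)$.*

*(ii) If $g=\langle\phi^n|Y|\psi^n\rangle\ne0$, then $Y'=g^{-1}Q_\phi YQ_\psi$ satisfies $\langle\phi^n|Y'|\psi^n\rangle=1$ and*

$$
\big\|Y'-|\phi^n\rangle\langle\psi^n|\big\|\le\frac{e^{-L}\|Y\|}{5|g|},\qquad \tilde\gamma(Y')\le\frac{e^{2\Theta_L}}{|g|}\tilde\gamma(Y).
$$

*(iii) With $\eta=e^{-L}/9$, the following inequalities hold on $\mathsf S'$:*

$$
\nu_n\int|(V\psi)^n\rangle\langle(V\psi)^n|\,d\psi\le1,\qquad \nu_n\int\Delta_{V\psi}^2\,d\psi\le\eta^2 .
$$

*They also hold on $\mathsf S$, with $\psi$ in place of $V\psi$.*

*Proof.* (i) For $z\in\{0,1\}^n$, there is a symmetric multilinear expansion

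$$
q\Big(n-\sum_iz_i\Big)=\sum_{j=0}^rc_j\binom nj^{-1}\sum_{|I|=j}\prod_{i\in I}z_i,\qquad r\le\min\{n,7\sqrt{nL}\}.
$$

Its mean over independent Bernoulli variables with parameter $y$ is $f(y)=\sum_jc_jy^j$. Hence $|f|\le1$ on $[0,1]$. For such a polynomial of degree at most $r$, V. A. Markov's inequality [19] states that $|f^{(j)}(0)|\le2^jT_r^{(j)}(1)$. Consequently,

$$
\sum_j|c_j|\Gamma^j\le T_r(1+2\Gamma)\le(6\Gamma)^r\le e^{\Theta_L}.
$$

Substituting the commuting projectors $|\chi\rangle\langle\chi|_i$ for the $z_i$ expresses $Q_\chi$ as a combination of monomials. The coefficients of the monomials of weight $j$ have total modulus $|c_j|$. Weights add under multiplication, and $Q_\chi$ preserves the symmetric subspace. The claim now follows from the definition of $\tilde\gamma$.

(ii) Use (i) and the identity

$$
Q_\phi YQ_\psi-g|\phi^n\rangle\langle\psi^n|=\Delta_\phi YQ_\psi+|\phi^n\rangle\langle\phi^n|Y\Delta_\psi .
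$$

(iii) Write $\mathcal K=V\mathcal H\oplus\mathcal H'$. In an occupation-number basis adapted to this splitting,

$$
\mathsf S'\simeq\bigoplus_{j=0}^n\mathrm{Sym}^{n-j}\mathcal H\otimes\mathrm{Sym}^j\mathcal H',
$$

and $N_{V\psi}$ acts on the $j$-th summand as $j+N_\psi\otimes1$.

Let $w\ge0$ be a function on $\{0,\dots,n\}$. By Schur's lemma, $\nu_n\int w(N_{V\psi})\,d\psi$ acts on the $j$-th summand as the scalar

$$
\frac{\nu_n}{\nu_{n-j}}\operatorname{Tr}_{\mathrm{Sym}^{n-j}\mathcal H}\,w(j+N_\psi)\ \le\ \nu_j\sum_{s=0}^{n-j}w(j+s)\nu_s\ \le\ \sum_{t=0}^nw(t)\nu_t^2 .
$$

We used $\nu_n\le\nu_{n-j}\nu_j$ and the monotonicity of $\nu_t$. If $w$ is the indicator of $\{0\}$, the last sum is $1$. If $w(0)=0$ and $w(t)=q(t)^2$ for $t\ge1$, then (S5) bounds it by $\frac{e^{-2L}}{100}\sum_{t\ge1}t^{-4}\le\eta^2$. The summand $j=0$ gives the statements on $\mathsf S$. ∎

The last lemma starts from the factorisation argument of [6, Proposition 4.2] and [9, Lemma 6], applied to a single probe.

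**Lemma S9 (From a probe to a local operator).** *Let $\rho,\sigma$ be the outputs of $\mathcal N^{\otimes n}$ and of some $\mathcal M\in\mathcal F_n$ on the probe $\Psi=\Psi_{\psi,L}$. Suppose that $h_{\rho,\sigma}(x)\le1-\xi$ with $\xi>0$. Then there is $Y:\mathsf S\to\mathsf S'$ with $\|Y\|\le2.1$ and $2\ln\tilde\gamma(Y)\le x+2\Theta_L$ such that, for every integer $k\ge1$,*

$$
2\sum_{t(\mathbf m)<k}|\langle\mathbf m|\mathsf V^\dagger Y|\mathbf m\rangle|\ \ge\ \xi-\frac{e^{-2L}}{50k^2}.
$$

*Proof.* Let $W$ be a Stinespring isometry of $\mathcal M$. Regard $\mathsf V\Psi$ and $W\Psi$ as matrices $v,w$ with columns indexed by the respective environments, so that $vv^\dagger=\rho$ and $ww^\dagger=\sigma$. With $G=(\rho-e^x\sigma)_+$, we have $vv^\dagger\le e^xww^\dagger+G$.

Douglas' lemma [20] states that $vv^\dagger\le FF^\dagger$ implies $v=FC$ for some contraction $C$. Taking $F=[\,e^{x/2}w,\ G^{1/2}\,]$ gives contractions $C',C''$ with

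$$
v=e^{x/2}wC'+G^{1/2}C''.
$$

The operator $X=e^{x/2}(1_{B^n}\otimes C'^{\mathsf T})W$ satisfies $\gamma(X)^2\le e^x$ and

$$
\|(\mathsf V-X)\Psi\|^2=\|G^{1/2}C''\|_2^2\le\operatorname{Tr}G\le1-\xi .
$$

By (S6), the last bound is equivalent to

$$
\sum_{\mathbf m}q_{\mathbf m}^2\,\|(\mathsf V-X)|\mathbf m\rangle\|^2\le Z(1-\xi). \tag{S11}
$$

Both $\gamma(X)$ and the left-hand side of (S11) are convex in $X$ and invariant under permutations of the sites. After averaging over permutations, we may assume that $X$ is covariant.

Set $Y=XQ_\psi|_{\mathsf S}$. Lemma S8(i) gives the bound on $\tilde\gamma(Y)$. Inequality (S11) gives $\|Y\|\le\|Y\|_2\le2\sqrt Z\le2.1$.

Put $u_{\mathbf m}=1-\|(\mathsf V-X)|\mathbf m\rangle\|^2$. Then (S11) implies $\sum_{\mathbf m}q_{\mathbf m}^2u_{\mathbf m}\ge Z\xi\ge\xi$. Since $u_{\mathbf m}\le1$, the terms with $t(\mathbf m)\ge k$ contribute at most

$$
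\sum_{t=k}^n\nu_tq(t)^2\le\frac{e^{-2L}}{100}\sum_{t\ge k}t^{-4}\le\frac{e^{-2L}}{50k^2}.
$$

For the remaining terms, expanding the square gives $u_{\mathbf m}\le2|\langle\mathbf m|\mathsf V^\dagger X|\mathbf m\rangle|$. Since $|q_{\mathbf m}|\le1$, it follows that $q_{\mathbf m}^2u_{\mathbf m}\le2|\langle\mathbf m|\mathsf V^\dagger Y|\mathbf m\rangle|$. Summing over $t(\mathbf m)<k$ proves the claim. ∎
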